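# THE PRICE OF CURVATURE: WHAT SPIKING NETWORKS CAN REGRESS AT ONE BIT PER TIME STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spikes weighted by powers of two can express $2^T$ values in $T$ steps, and the time-evolving neuron *TE-LIF* was introduced to bring this precision to regression. We ask when a network can actually compute to that precision. Inputs arrive in binary, most significant bit first, and after every step $t\le T$ the output must be correct to $t-O(1)$ bits. We prove that a target that is $C^2$ near an interior point, with Hessian of rank $r$ there, requires **$(r-o(1))\ln T$ neurons**. The bound allows arbitrary real weights, recurrence, leaks and temporal weights. It holds for all deterministic spiking neurons with one real state that is updated and thresholded monotonically. Conversely, with exact arithmetic, recurrent TE-LIF networks compute every function built from affine maps, ReLUs and products using **$2^{O(\log^*T)}\log T$ neurons**. Such a function is therefore either piecewise affine, with bounded cost, or has cost $(\log T)^{1+o(1)}$. Over all monotone neuron models, the second cost is exactly $\Theta(\log T)$.

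## 1 INTRODUCTION

A Spiking Neural Network (SNN) transmits at most one bit per neuron per step. Spike counting uses this channel poorly, since $T$ steps give only $T+1$ levels. To obtain the precision needed for bounding boxes, the SpikeDet detector (Anonymous, 2026) gives step $t$ the weight $2^{T-t}$ and builds this weight into its TE-LIF neuron.

The theory offered for this design counts the input regions of one neuron. The submission states an $O(T^3)$ bound, which its revised version replaces by $\Theta(2^T/T)$ (Zhang et al., 2026). Such a count measures how many answers a neuron can give. Regression also requires the right answer, delivered on time, because later spikes are too light to repair a large early error.

We therefore ask how many neurons are needed to gain one correct bit of a given function per step. Two features make this delicate. (1) *Unbounded memory.* A real membrane potential can hold the entire input, so counting states proves nothing. (2) *Free constants.* A synapse multiplies by an arbitrary real number, an operation that is already hard in classical models of online arithmetic.

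The deciding property turns out to be curvature. At fine scales, computing $f$ means multiplying new input bits by $\nabla f(x)$. If this slope depends on the input, it cannot be built into the weights. We show that the network must then keep repeating it: any $k$ consecutive late steps of activity reveal nearly $k$ bits of the slope. Repeating the $k$-th bit once every $k$ steps takes bandwidth $\sum_{k\le T}1/k\approx\ln T$.

With inputs and accuracy as defined in Section 3, we obtain three results.

1) **A lower bound.** Hessian rank $r$ forces $(r-o(1))\ln T$ monotone neurons (Theorem 4.1). No choice of temporal weights, leak, or hard or soft reset avoids it.
2) **Rigidity.** A differentiable function computed at full precision by boundedly many monotone neurons is affine (Theorem 4.2).
3) **A nearly matching construction.** Recurrent TE-LIF networks of size $2^{O(\log^*T)}\log T$ compute any fixed circuit of affine maps, ReLUs and products. General monotone neurons achieve $O(\log T)$ (Theorem 4.3).

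## 2 RELATED WORK

**Spiking Neural Networks** with weighted spikes go back at least to Kim et al. (2018); see also Stöckl & Maass (2021). Recent systems use bit planes to multiply exactly by stored matrices (Guo et al., 2026), or build floating-point circuits from spiking gates (Tang, 2026). Nguyen et al. (2025) bound the number of regions of a standard leaky integrate-and-fire (LIF) neuron quadratically in $T$. Our arguments use no region count.

**Online Arithmetic** processes the most significant digit first (Trivedi & Ercegovac, 1977). Muller (1994) and Konečný (2002) showed that sufficiently smooth functions computed this way by finite automata are affine. Konečný also realized all rational piecewise affine functions, and our Theorem 4.3(a) adapts these classical signed-digit methods. Block Gorman et al. (2020) proved rigidity for differentiable functions recognized by Büchi automata. Theorem 4.2 establishes rigidity for deterministic, time-varying machines with infinitely many states.

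**Online Multiplication** has classical lower bounds (Cook & Aanderaa, 1969). The logarithmic bounds per digit of Paterson et al. (1974) and Clifford & Jalsenius (2011) hold even when one factor is a fixed constant. Two TE-LIF neurons can multiply by a constant, so a different argument is needed here. We combine the canonical intervals of range searching (Bentley, 1979) with the entropy accounting behind priority encoding and harmonic broadcasting (Albanese et al., 1996; Engebretsen & Sudan, 2006).

For upper bounds, standard online multipliers use a number of cells linear in $T$. The block decomposition of Fischer & Stockmeyer (1974), combined with Harvey & van der Hoeven (2021), gives $O(\log^2T)$ Turing steps per digit. We use that decomposition together with a recursion based on the transform of Bluestein (1970), in the style of Harvey et al. (2016).

## 3 PRELIMINARY

We write $\log$ for the binary logarithm, $\log^*$ for the iterated logarithm, and $\mathsf H$ for entropy in bits.

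**Inputs and Wiring.** At step $t$ the network receives $x_t\in\{0,1\}^d$. The sequence encodes $x=\sum_{t\ge1}2^{-t}x_t\in[0,1]^d$. Neurons $1,\dots,N$ update in order and produce $S_t\in\{0,1\}^N$, with $S_0=0$. Neuron $j$ sees the *context*
$$\xi_{j,t}=(x_t,\ S_{t-1},\ S_{1,t},\dots,S_{j-1,t}).$$
This includes layered and recurrent networks. Initial potentials do not depend on the input.

**TE-LIF.** With $\omega_t=2^{T-t}$ and unit threshold, the neuron follows
$$V_t=\beta H_{t-1}+\omega_tI_t,\qquad S_t=\mathbf 1[V_t>\omega_t],\qquad H_t=V_t-\omega_tS_t.$$
Dividing potentials by $\omega_t$ gives the normalized form
$$v_t=2\beta u_{t-1}+I_t,\qquad S_t=\mathbf 1[v_t>1],\qquad u_t=v_t-S_t.\tag{1}$$
In a *TE-LIF network*, each neuron has its own $\beta\in[0,1]$ and $u_0$, and its current $I_t$ is a fixed affine function of its context. The output is
$$y_t=g_0+\sum_{\tau=1}^t2^{-\tau}g_\tau,\tag{2}$$
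where $g_0$ is constant and $g_\tau$ is a fixed affine function of $(x_\tau,S_\tau)$.

**Monotone Networks.** More generally, let
$$S_{j,t}=\sigma_{j,t}(u_{j,t-1};\xi_{j,t}),\qquad u_{j,t}=\phi_{j,t}(u_{j,t-1};\xi_{j,t},S_{j,t}).$$
We require only that, with the other arguments fixed, each map is nondecreasing or nonincreasing in its real argument. The output $y_0$ is constant, and $y_t-y_{t-1}$ is any function of $(t,x_t,S_t)$. This class contains TE-LIF and LIF networks with hard or soft reset, arbitrary time-dependent parameters, clipping, rounding, and currents that are nonlinear in the spikes.

**Precision.** A network *tracks* $f:[0,1]^d\to\mathbb R$ for $T$ steps with *loss* $D\ge1$ if, for every input sequence,
$$|y_t-f(x)|\le2^{D-t}\qquad(0\le t\le T).\tag{3}$$
For the readout (2), it suffices to have (3) at the final step together with $|g_\tau|\le2^D$ for $\tau\ge1$, as one sees by summing the tail. *Full precision* means that $D$ is independent of $T$.

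Let $N_{\rm TE}(f;T,D)$ and $N_{\rm mon}(f;T,D)$ be the least numbers of neurons needed in the two classes. Parameters may depend on $T$. Clearly $N_{\rm mon}\le N_{\rm TE}$.

## 4 METHOD

### 4.1 Curvature Requires Neurons

**Theoretical Insight.** Fix the inputs and spikes in a time window. The starting potentials consistent with them form an axis-parallel box. We split all such boxes into canonical pieces so that each state lies in very few pieces. A typical piece then determines the network's response to many different inputs, and these responses determine the slope of $f$. Adding this information over window lengths gives the main theorem.

**Theorem 4.1.** *Let $f$ be $C^2$ near an interior point of $[0,1]^d$ at which its Hessian has rank $r\ge1$. There is a constant $C_f$ such that, for all $T\ge2$ and $D\ge1$,*
$$N_{\rm mon}(f;T,D)\ \ge\ r\ln\frac{T}{D+\log^2T}-C_f.$$

**Remark.** The proof is in Appendix A. Equivalently, $N$ neurons incur a loss of at least $c_fe^{-N/r}T-\log^2T$ bits, for some $c_f>0$. A network of fixed size therefore loses a fixed fraction of its nominal precision.

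The method also applies without continuity of the derivative.

**Theorem 4.2.** *Suppose that $\sup_TN_{\rm mon}(f;T,D)<\infty$ for some $D$. Let $G$ be the set of gradients of $f$ at interior points where it is differentiable. Then $\overline G$ has Hausdorff dimension zero. In particular, $f$ is affine on every connected open subset of $(0,1)^d$ on which it is differentiable.*

The proof is in Appendix B.

### 4.2 Nearly Optimal TE-LIF Networks

A *gated ReLU circuit* is a finite acyclic circuit of real affine maps, ReLUs and products of two values.

**Theorem 4.3.** *Let $f$ be computed on $[0,1]^d$ by a gated ReLU circuit. There are constants $D_f,C_f$, depending on the circuit, with the following properties.*

*(a) If the circuit has $m$ ReLUs and no products, then one TE-LIF network (1) with at most $6m$ neurons tracks $f$ with loss $D_f$ for every $T$.*

*(b) In general, for $D_f\le D\le T/2$,*
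$$N_{\rm TE}(f;T,D)\le C_f\,2^{O(\log^*T)}\log\frac TD,\qquad N_{\rm mon}(f;T,D)\le C_f\log\frac TD.$$

**Remark.** The proof is in Appendix C. It uses only $\beta\in\{0,1\}$. One TE-LIF neuron serves as a delay line of any length, as a repeater, or as a multiplier by a constant of any length. The last ability lets a few neurons perform the convolution inside a Fourier transform. The multiplier of two spike trains is feedforward, and recurrence enters only through digit extraction and ReLU.

**Corollary 4.4.** *Let $f$ be computed by a gated ReLU circuit, and fix a sufficiently large $D$. As $T\to\infty$, the optimal sizes are as follows.*

| Target | TE-LIF networks | Monotone networks |
|---|---|---|
| Piecewise affine | $O(1)$ | $O(1)$ |
| Not piecewise affine | Between $\Omega(\log T)$ and $2^{O(\log^*T)}\log T$ | $\Theta(\log T)$ |

Both this corollary and Corollary 5.1 are proved in Appendix D.

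## 5 APPLICATIONS

### 5.1 Spiking Attention

Spiking attention modules, including that of SpikeDet, use element-wise products. When such a module is run step by step, each current is a function of the context, so the network is monotone. The inner product of two $n$-vectors has Hessian rank $2n$. For fixed $n$, computing it at full precision takes at least $(2n-o(1))\ln T$ neurons. The same holds for the $n$ element-wise products, since their readouts can be added. Thus no module of bounded size turns products of *spikes* into full-precision products of the *values* they encode for all $T$.

### 5.2 Energy

Piecewise affine targets need $O(T)$ spikes by Corollary 4.4. Small networks need more for curved targets.

**Corollary 5.1.** *Let $f$ be as in Theorem 4.1 and let $T$ be large. If a monotone network with $N\le\sqrt T$ neurons tracks $f$ for $T$ steps with loss $D\le\sqrt T$, then some input causes $\Omega_f\big(T\log T/\log(N+1)\big)$ spikes.*

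### 5.3 Ablation of the Assumptions

The lower bound fails if synapses can carry real states. For spike trains $a,b$, write $a^{(t)}=\sum_{\tau\le t}2^{-\tau}a_\tau$, and likewise $b^{(t)}$. The classical online recurrence is
$$a^{(t)}b^{(t)}-a^{(t-1)}b^{(t-1)}=2^{-t}\big(a_tb^{(t)}+b_ta^{(t-1)}\big).$$
Two plastic synapses holding $b^{(t)}$ and $a^{(t-1)}$ supply the bracket as a current. The two neurons of Lemma C.1 then emit the product. Plasticity during inference therefore removes a cost that no choice of temporal weights can remove.

## 6 CONCLUSION

With binary-coded inputs and exact arithmetic, recurrent TE-LIF networks of bounded size deliver full precision on continuous piecewise affine targets. Curvature forces logarithmically many neurons in every monotone model. For gated ReLU circuits, TE-LIF is within a factor $2^{O(\log^*T)}$ of the best such model.

# APPENDIX

## A PROOF OF THEOREM 4.1

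### 1. Notation and the General Inequality

Let a monotone network with $N$ neurons track $f$ for $t_0+M$ steps with loss $D$. Choose the prefix $\Pi=(x_1,\dots,x_{t_0})$ from some distribution, and choose all later input bits independently and uniformly. Each prefix $\pi$ determines a closed cube of side $2^{-t_0}$. Assume:

- **(i)** For each possible $\pi$, some affine function with gradient $\lambda_\pi$ is within $2^{-t_0-M}$ of $f$ on that cube.
- **(ii)** The slopes $\lambda_\pi$ have $\ell_\infty$-diameter at most $1$.
- **(iii)** The rounded slopes $\Lambda_k=\lfloor2^k\lambda_\Pi\rfloor\in\mathbb Z^d$ satisfy $\mathsf H(\Lambda_k)\ge\alpha k-c$ for $1\le k\le M$, where $0<\alpha\le d$ and $c\ge0$.

Write $R_t=(x_t,S_t)$, and set
$$h=(N+d)(M+1)+2,\qquad b=N\log(4h),\qquad E=\lceil(d+1)b+d(D+5)\rceil.$$

**Proposition A.1.** *Under (i)–(iii),*
$$N\ \ge\ \overline{\mathsf H}:=\frac1M\sum_{t=t_0+1}^{t_0+M}\mathsf H(S_t)\ \ge\ \alpha\ln\frac ME-c-5d-2.$$

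The first inequality holds because $S_t$ has $N$ bits. Steps 2 and 3 prove the second.

### 2. Every Window Reveals the Slope

**Lemma A.2.** *If $t_0\le t<t+k\le t_0+M$ and $W=(R_{t+1},\dots,R_{t+k})$, then $\mathsf H(\Lambda_k\mid W)\le E$.*

*Proof.* **Boxes.** A *record* is a possible value of $(S_t,W)$. There are at most $2^{h-2}$ records. Call $u\in\mathbb R^N$ consistent with a record if the network, restarted after step $t$ with potentials $u$ and the recorded $S_t$, emits the recorded spikes on the recorded inputs.

By induction on the update order, this holds exactly when each neuron separately emits its recorded spikes when given its recorded contexts. Substitute the recorded contexts and spikes into the maps $\phi$. Each later potential of neuron $j$ becomes a monotone function of $u_j$ alone, so each spike condition restricts $u_j$ to an interval. The consistent potentials therefore form a product of $N$ intervals.

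**Canonical pieces.** Fix a coordinate. Each of its intervals is a difference of two downward closed subsets of $\mathbb R$. These subsets, at most $2^{h-1}$ in number, cut the line into at most $2^h$ consecutive atoms. Place the atoms in order at the leaves of a complete binary tree of height $h$, and call the union of the atoms below a node *canonical*. Every point lies in at most $h+1$ canonical intervals. Every interval arising from a record is a disjoint union of at most $2h$ of them.

Taking products, fix a partition of each record's box into at most $(2h)^N$ canonical boxes. Let $Q$ consist of $S_t$ and the piece of the actual record's box that contains the actual potentials $u_t$. Let $P=(x_1,\dots,x_t)$ be the past.

Given $W$, the variable $Q$ has at most $2^N(2h)^N=2^b$ values. Since $P$ determines $(S_t,u_t)$, given $P$ it has at most $(h+1)^N\le2^b$ values. Hence
$$\mathsf H(Q\mid W)\le b,\qquad\mathsf H(Q\mid P)\le b.\tag{4}$$

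**One piece answers many inputs.** The vector $Z=\sum_{i=1}^k2^{k-i}x_{t+i}$ is uniform on $\{0,\dots,2^k-1\}^d$ and independent of $P$. For a value $q$ of $Q$, let $\mathcal Z_q$ be the set of inputs $z$ on which all starting states in $q$ emit the same spikes during the window. By construction, $Z\in\mathcal Z_Q$. Write $|\mathcal Z_q|=2^{dk-e(q)}$. By (4),
$$dk-\mathbb E\,e(Q)\ge\mathsf H(Z\mid Q)\ge\mathsf H(Z\mid P,Q)\ge\mathsf H(Z\mid P)-\mathsf H(Q\mid P)\ge dk-b.$$
Thus $\mathbb E\,e(Q)\le b$.

**The answers determine the slope.** Take a possible past $p$, whose prefix has slope $\lambda_p$. Continue it by $z$ and then by zeros. By (3) and (i), there is a number $c_p$, independent of $z$, such that
$$\big|2^{t+k}(y_{t+k}-y_t)-\langle\lambda_p,z\rangle-c_p\big|\le2^D+1\le2^{D+1}.$$
Suppose that $p$ and $p'$ are both compatible with $Q=q$. On each $z\in\mathcal Z_q$ they give the same spikes, and therefore the same output increment. So
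$$|\langle\lambda_p-\lambda_{p'},z\rangle+c_p-c_{p'}|\le2^{D+2}\qquad(z\in\mathcal Z_q).$$

Let $\delta=\|\lambda_p-\lambda_{p'}\|_\infty\le1$, and suppose $\delta>0$. Each lattice line in a coordinate direction attaining $\delta$ contains at most $1+2^{D+3}/\delta\le2^{D+4}/\delta$ points of $\mathcal Z_q$. There are $2^{(d-1)k}$ such lines, so
$$2^k\delta\le2^{D+4+e(q)}.$$
Given $Q=q$, each coordinate of $\Lambda_k$ consequently takes at most $2^{D+5+e(q)}$ values. It follows that $\mathsf H(\Lambda_k\mid Q)\le d(D+5+b)$, and
$$\mathsf H(\Lambda_k\mid W)\le\mathsf H(Q\mid W)+\mathsf H(\Lambda_k\mid Q)\le E.\qquad\square$$

### 3. Summing Over Window Lengths

Arrange $R_{t_0+1},\dots,R_{t_0+M}$ on a cycle. For $1\le k\le M$ and a finitely valued random variable $Y$, define
$$\Phi_k(Y)=\frac1{kM}\sum_t\mathsf H(R_{t+1},\dots,R_{t+k}\mid Y),$$
where the sum runs over the $M$ cyclic windows. By the chain rule, $\Phi_k(Y)$ is the average over $1\le i\le k$ of
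$$\frac1M\sum_t\mathsf H(R_t\mid R_{t-i+1},\dots,R_{t-1},Y).$$
These quantities are nonincreasing in $i$, so $\Phi_k(Y)$ is nonincreasing in $k$.

We may assume $M\ge E$, since otherwise the proposition is trivial. Put $s=\lfloor\sqrt{M/E}\rfloor$. For $1\le j\le s$, let $k_j=Ej^2$, $Y_j=\Lambda_{k_j}$ and $\eta_j=\mathsf H(Y_j)$. Let $Y_0$ be constant and $\eta_0=0$. Each $Y_{j-1}$ is a function of $Y_j$. Therefore
$$\Phi_{k_j}(Y_{j-1})-\Phi_{k_j}(Y_j)=\frac1{k_jM}\sum_W\mathsf I(Y_j;W\mid Y_{j-1}),$$
where $W$ runs over the cyclic windows of length $k_j$.

Every term is nonnegative. At least $M-k_j$ windows do not wrap around, and for them Lemma A.2 bounds the term below by $\eta_j-\eta_{j-1}-E$. Hence
$$\Phi_{k_j}(Y_{j-1})-\Phi_{k_j}(Y_j)\ge\frac{\eta_j-\eta_{j-1}}{k_j}-\frac{\eta_j-\eta_{j-1}}M-\frac1{j^2}.$$

Sum over $j$. Since $\Phi_{k_{j+1}}(Y_j)\le\Phi_{k_j}(Y_j)$, the left sides total at most $\Phi_{k_1}(Y_0)\le\overline{\mathsf H}+d$. By (ii), $\eta_s\le d\log(2^M+1)\le2dM$. Thus
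$$\overline{\mathsf H}\ge\sum_{j=1}^s\frac{\eta_j-\eta_{j-1}}{k_j}-3d-2.$$
The sum is a linear combination of $\eta_1,\dots,\eta_s$ with nonnegative coefficients of total $1/k_1\le1$. By (iii), it is at least
$$\alpha\sum_{j=1}^s\frac{2j-1}{j^2}-c\ \ge\ \alpha\big(2\ln(s+1)-2\big)-c\ \ge\ \alpha\ln\frac ME-2d-c.$$
This proves Proposition A.1. $\square$

### 4. Choosing the Input Distribution

Take a nonsingular $r\times r$ submatrix of the Hessian, with rows $I$ and columns $J$. The map
$$x\mapsto\big((\partial_if(x))_{i\in I},\ (\text{coordinates of }x\text{ outside }J)\big)$$
is a $C^1$ diffeomorphism near the given point. Choose a small closed dyadic cube in this neighborhood on which $\nabla f$ varies by at most $1$. If $X$ is uniform on this cube, then $(\partial_if(X))_{i\in I}$ has bounded density.

Set $M=\lfloor T/3\rfloor$ and $t_0=T-M$. Let $\Pi$ be the prefix of $X$, and let $\lambda_\pi$ be the gradient at the center of the cube of $\pi$. For large $T$, the Taylor error $O_f(2^{-2t_0})$ is at most $2^{-T}$, so (i) and (ii) hold.

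For large $T$ we also have $\|\lambda_\Pi-\nabla f(X)\|_\infty\le2^{-M}$. Each value of $\Lambda_k$ thus confines $\nabla f(X)$ to a cube of side $3\cdot2^{-k}$, an event of probability $O_f(2^{-rk})$. This gives (iii) with $\alpha=r$ and $c=O_f(1)$.

If $N\ge r\ln T$, there is nothing to prove. Otherwise $E=O_d(D+\log^2T)$, and Proposition A.1 gives the theorem. Bounded values of $T$ are absorbed into $C_f$. $\square$

## B PROOF OF THEOREM 4.2

Suppose that $\overline G$ has positive dimension. Then so does some compact $K\subset\overline G$ of diameter at most $1/2$. Frostman's lemma (Mattila, 1995, Theorem 8.8) gives $\alpha\in(0,d]$, a constant $C$, and a probability measure $\mu$ on $K$ that assigns mass at most $C\varepsilon^\alpha$ to every cube of side $\varepsilon$.

Fix $M$. By compactness, there are finitely many distinct points $a_i$ of differentiability such that every point of $K$ is within $2^{-M-2}$ of some $\nabla f(a_i)$. Choose $t_0$ so large that the $a_i$ have distinct prefixes and each tangent map is within $2^{-t_0-M}$ of $f$ on the corresponding cube. This is possible because the tangent error on that cube is $o(2^{-t_0})$.

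Draw a point from $\mu$, take the first $i$ whose gradient is within $2^{-M-2}$ of it, and let $\Pi$ be the prefix of $a_i$. Conditions (i) and (ii) hold. Each value of $\Lambda_k$ has probability at most $C(3\cdot2^{-k})^\alpha$, so (iii) holds with $c$ independent of $M$.

Apply Proposition A.1 to a network of bounded size that tracks $f$ for $t_0+M$ steps. Here $E=O(\log M)$, so the lower bound tends to infinity with $M$. This is a contradiction.

Now let $f$ be differentiable on a connected open set. Along any segment in this set, its derivative takes values in a linear image of $G$, which contains no interval. By Darboux's theorem, that derivative is constant. So $f$ is affine on every ball in the set, and hence on the whole set. $\square$

## C PROOF OF THEOREM 4.3

### 1. Gates, Registers and Signals

A neuron with $\beta=0$ is a threshold *gate* on its context. We call a neuron with $\beta=1$ a *register*. Its firing threshold can be moved to any $\theta$ while the reset remains $1$. To do so, add $1-\theta$ to the initial potential and subtract $1-\theta$ from the bias. This shifts every $v_t$ by $1-\theta$.

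A *signal* is a sequence $(g_t)$ of the form used in (2). It *carries* an input-dependent value $z$ with *accuracy* $K$ if its partial sums satisfy $|y_t-z|\le K2^{-t}$ for $0\le t\le T$. The input coordinates are carried with accuracy $1$. Affine combinations of signals need no neurons.

**Lemma C.1.** *Suppose that $z$ is carried with accuracy $K$ and $|z|\le K$. Two more neurons produce spike trains $e^\pm$ such that $6K(e^+-e^-)$ carries $z$ with accuracy $4K$. With four further neurons, $\max(z,0)$ is carried with accuracy $4K$.*

*Proof.* We have $|g_t|\le3K$ for all $t\ge0$. Divide the signal by $6K$, so that $|g_t|\le1/2$. Put $\rho_0=g_0$ and
$$w_t=2\rho_{t-1}+g_t,\qquad e_t^\pm=\mathbf 1[\pm w_t>1/2],\qquad\rho_t=w_t-e_t^++e_t^-.$$
Inductively, $|w_t|\le3/2$ and $|\rho_t|\le1/2$. Telescoping gives
$$\sum_{\tau=1}^t2^{-\tau}(e_\tau^+-e_\tau^-)=g_0+\sum_{\tau=1}^t2^{-\tau}g_\tau-2^{-t}\rho_t,$$
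which yields the claimed accuracy.

To realize $e^\pm$, use two registers with threshold $1/2$, initial potentials $\pm\rho_0$, and currents $\pm g_t+2e^\mp_{t-1}$. By induction, their potentials are $\pm w_t$ before reset and $\pm\rho_t-e_t^\mp$ after it.

The two gates $L_t^\pm=\mathbf 1[L_{t-1}^\pm+e_t^\pm-L_{t-1}^\mp>1/2]$ record the sign of the first nonzero digit. Every partial sum from then on has that sign. Replacing $e_t^\pm$ by the two gates $e_t^\pm\wedge L_t^+$ therefore applies ReLU to every partial sum. This does not increase the error. $\square$

Applying the lemma along the circuit proves part (a), since no parameter depends on $T$.

### 2. Three Uses of a Register

From now on we work over a finite horizon, so only finitely many potentials occur. A threshold slightly below $1$ then implements the rule "fire if $v_t\ge1$."

**Clock.** With no current and $u_0=\sum_tc_t2^{-t}$, a register emits any prescribed finite binary sequence $(c_t)$. Together with a gate, it restricts a spike train to any prescribed set of steps.

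**Copying.** Let $\mathcal D$ be a finite set of positive delays for which the delayed copies of a train $a$ have disjoint supports. Take $u_0=0$ and current $a_t\sum_{\delta\in\mathcal D}2^{-\delta}$. Inductively,
$$v_t=\sum_{\delta\in\mathcal D}\ \sum_{i:\ i\le t\le i+\delta}a_i2^{t-i-\delta}.$$
This is a finite sum of distinct powers of two with nonpositive exponents. It reaches $1$ exactly when a delayed spike is due, and the reset removes that term. So the register emits the superposition of the copies.

**Arithmetic.** A *word* is an integer in $[0,2^L)$, sent most significant bit first in a *frame* of $L$ steps. Let $Z$ be $X+Y$, $X-Y$, or $cX$ for a constant $c\ge0$, and suppose that $X,Y,Z$ are words. Starting from zero, feed a register $2^{-L}$ times the same combination of the incoming bits.

During the frame, its potential is $2^{-L}$ times that combination of the prefixes of $X$ and $Y$. This is below $1$, so the register stays silent and ends at $2^{-L}Z$. During a following frame without input, it emits $Z$ and returns to zero.

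### 3. Word Programs

A *word program* is a straight-line program whose instructions are constants, bitwise AND, and the three arithmetic operations above. Every result must be a word. A right shift is a mask followed by multiplication by a negative power of two.

**Lemma C.2.** *A word program with $m$ instructions can be run by $O(m)$ TE-LIF neurons on any finite number of instances. If instance $i$ arrives in frame $2i$ and the odd frames are silent, its result is emitted in frame $2i+m$.*

*Proof.* Let instruction $j$ emit in frames $2i+j$. For arithmetic, delay its operands to frames $2i+j-1$ and use a register, which alternates between receiving and emitting. For AND, delay the operands to frames $2i+j$ and use a gate. For a constant, use a clock. Each delay costs at most one neuron. $\square$

**Lemma C.3.** *For every power of two $L\ge16$, a word program with $2^{O(\log^*L)}$ instructions multiplies two integers below $2^{L/16}$.*

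*Proof.* For a power of two $B$ with $16\le B\le L$, divide words into *fields* of $B$ bits. Let $\mathcal P(B)$ be the task of multiplying two words field by field, when all entries are below $2^{B/16}$. We bound its cost by a quantity $m(B)$ independent of $L$. The lemma is the case $B=L$.

**Small fields.** For each $i<B/16$, extract bit $i$ of every field of $Y$. Multiply by $2^{B/16}-1$, take the AND with $X$, and multiply by $2^i$. Adding the results gives $m(B)=O(B)$. We use this for $B\le2^{21}$.

**Splitting.** For larger $B$, let $h$ be a power of two with $\log B\le h<2\log B$. Put $B'=1024h$. Each field consists of $F=B/B'\ge32$ *slots* of $B'$ bits. By masks and shifts, write
$$X=\sum_{a<1024}2^{ah}X_a,$$
where every slot of $X_a$ holds a number below $2^h$, and split $Y$ likewise. It suffices to form the $2^{20}$ fieldwise products of $X_a$ and $Y_{a'}$. Their shifted partial sums never exceed the desired products, so no field overflows.

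View the slots of a field as the coefficients of a polynomial evaluated at $2^{B'}$. We must multiply, in every field, two polynomials of degree below $F/16$.

**The transform.** By Bertrand's postulate, choose an odd prime $p$ with $F/8<p\le F/4$, and put $\ell=p-1$. Let $q$ be the least power of $p$ above $2^{3h}$. Since $p<B\le2^h$, we have $q\le2^{4h}$. The product polynomial has degree below $\ell$ and coefficients below $q$. It is therefore determined by a cyclic convolution of length $\ell$ modulo $q$.

Choose $\zeta$ of order $\ell$ in the cyclic group $(\mathbb Z/q)^\times$. The kernel of reduction modulo $p$ is a $p$-group, so $\zeta$ also has order $\ell$ modulo $p$. Hence $\ell$ and all $\zeta^i-1$ with $0<i<\ell$ are units. The convolution can thus be computed by two Fourier transforms, a pointwise product, and an inverse transform. Bluestein's identity
$$\zeta^{ij}=\zeta^{\binom i2}\,\zeta^{-\binom{i-j}2}\,\zeta^{\binom{j+1}2}$$
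factors each transform into a diagonal, a Toeplitz, and another diagonal matrix.

Lift all matrix entries to $[0,q)$ and compute over the integers. A transform increases the largest entry by a factor of at most $\ell q^3\le2^{13h}$. Entries are therefore below $2^{14h}$ after the forward transforms, below $2^{28h}$ after the pointwise product, and below $2^{41h}$ throughout. Since $41h<B'/16$, the six diagonal matrices and the pointwise product are seven valid instances of $\mathcal P(B')$.

To apply a Toeplitz matrix $(\tau_{i-j})$, multiply the whole word by the constant
$$\sum_{|i|<\ell}\tau_i2^{(i+\ell-1)B'}.$$
Each slot receives at most $\ell$ products, so it obeys the same bound and produces no carry. Each field uses at most $3\ell-2\le F$ slots. Its slots $\ell-1,\dots,2\ell-2$ contain the answer, which a mask and a shift extract.

**Reduction modulo $q$.** Put $\kappa=\lceil2^{45h}/q\rceil$. For an integer $0\le v<2^{41h}$,
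$$0\le v\kappa2^{-45h}-v/q<2^{-4h}\le1/q,$$
so $\lfloor v\kappa2^{-45h}\rfloor=\lfloor v/q\rfloor$. Also, $v\kappa$ fits in a slot. One multiplication by $\kappa$, a mask and a shift give all quotients. Multiplying these by $q$ and subtracting gives all remainders.

Altogether, $m(B)\le7\cdot2^{20}m(B')+O(1)$ with $B'<\min(B,2048\log B)$. The recursion has depth $O(\log^*B)$. $\square$

### 4. Multiplying Two Spike Trains

**Proposition C.4.** *Let $1\le\Delta\le T/2$ be an integer. Given spike trains $a,b$, a TE-LIF network with $2^{O(\log^*T)}\log(T/\Delta)$ neurons carries*
$$a^{(T)}b^{(T)}=\Big(\sum_{t\le T}2^{-t}a_t\Big)\Big(\sum_{t\le T}2^{-t}b_t\Big)$$
*with accuracy $4^{\Delta+1}$. A monotone network does so with $O(\log(T/\Delta))$ neurons.*

*Proof.* By causality, we may assume that both trains vanish after step $T$, and analyze a longer finite run. Delay both by $\Delta$ and keep the names $a,b$. We construct a signal with $g_0=0$, $0\le g_t\le4$, and
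$$\sum_t2^{-t}g_t=\sum_{\sigma,\tau}a_\sigma b_\tau2^{-\sigma-\tau}.\tag{5}$$
Its tail after step $t$ is at most $4\cdot2^{-t}$. Multiplying it by $4^\Delta$ then proves the claim.

Pad the programs of Lemma C.3, for all $L\le T$, to a common length $m=2^{O(\log^*T)}$, $m\ge1$. Put $A=32(m+1)$.

**Pairs with $\min(\sigma,\tau)\le A$.** For each $\sigma\le A$, isolate $a_\sigma$, copy it to all later steps, and take the AND with $b$. Give this gate readout weight $2^{-\sigma}$. Do the same with $a$ and $b$ exchanged, and add a clocked gate of the same weight for $a_\sigma b_\sigma$. This uses $O(A)$ neurons and total readout weight at most $3$.

**The remaining pairs.** Each satisfies $An<\min(\sigma,\tau)\le2An$ for exactly one $n\in\{1,2,4,\dots\}$. Only scales with $\Delta/2<An<2T$ contribute, and there are $O(\log(T/\Delta))$ of them. Fix one and put $L=16n\le T$.

Let $X_i$ and $Y_i$ be the integers spelled by $a$ and $b$ on steps $in+1,\dots,(i+1)n$. The pairs at this scale are partitioned into tiles $(i,j)$ with $A\le\min(i,j)<2A$, of which finitely many can be nonzero. Tile $(i,j)$ contributes $X_iY_j2^{-(i+j+2)n}$ to (5).

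Group the tiles with $j\ge i$ into *lanes* by fixing $i$ and $j\bmod32$. Group those with $i>j$ symmetrically. There are at most $64A$ lanes, and each receives its own network from Lemma C.2.

Consider a lane of the first kind. For tile $(i,j)$, use the input frame consisting of steps $(j+1)n+1,\dots,(j+17)n$. Successive input frames start $2L$ steps apart, as required. Restrict $b$ to the lane's blocks and delay it by $16n$. Restrict $a$ to block $i$ and copy it with the delays $(j-i+16)n$. This places $X_i$ and $Y_j$ in the last $n$ steps of the frame, using $O(1)$ neurons.

The product is emitted with its last bit at step $(j+17+16m)n$. Delay it so that it ends at step $(i+j+2-A/2)n$. This delay is independent of $j$, and it is positive because $i\ge A$. With readout weight $2^{-An/2}$, the product contributes exactly $X_iY_j2^{-(i+j+2)n}$.

All lanes together have readout weight at most $64A\sum_{n\ge1}2^{-An/2}\le1$. So (5) holds with $0\le g_t\le4$. The number of neurons is $O(m^2\log(T/\Delta))$.

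**Monotone networks.** Here one neuron and a mask replace the word program, so we may take $m=1$. During an input frame the neuron stays silent and accumulates the integer $w=2^nX+Y$. At the last step of the frame it also applies an increasing map that sends each such $w$ to
$$2^{-L}\big(2^{2n}w+XY\big).$$
Such a map exists because $w$ determines $X,Y$ and $0\le XY<2^{2n}$. In the next frame the neuron acts as a register, and its last $2n$ spikes spell $XY$. $\square$

### 5. Assembling the Circuit

Suppose that $z,z'$ are bounded by $K$ and carried with accuracy $K$. Lemma C.1 expresses each, up to error $4K2^{-T}$, as $6K$ times a difference of two $T$-bit spike-train values. Four applications of Proposition C.4 then carry $zz'$ with accuracy $O(K^24^\Delta)$.

Every node of the circuit is bounded on $[0,1]^d$. By induction over the circuit, its output is carried with accuracy at most $2^{D_f\Delta}$ for a constant $D_f\ge1$. Take $\Delta=\lfloor D/D_f\rfloor$. Then $1\le\Delta\le T/2$, the loss is at most $D$, and $\log(T/\Delta)=O_f(\log(T/D))$. This proves part (b). $\square$

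## D PROOFS OF THE COROLLARIES

*Proof of Corollary 4.4.* The function $f$ is continuous, and at each point it equals one of finitely many polynomials $p_i$. The closed sets $\{f=p_i\}$ cover the cube, so the union of their interiors is dense.

If some $p_i$ of degree at least two agrees with $f$ on a nonempty open set, its Hessian is nonzero somewhere in that set. Then $f$ is not piecewise affine, and Theorems 4.1 and 4.3(b) give the second row of the table.

Otherwise, by continuity, $f$ is everywhere a selection of finitely many affine functions, so it is piecewise affine. A continuous piecewise affine function on a convex body is a finite maximum of finite minima of affine functions (Ovchinnikov, 2002). It therefore has a ReLU circuit without products, and Theorem 4.3(a) applies. $\square$

*Proof of Corollary 5.1.* Use the distribution from Step 4 of Appendix A. Now $E=O_d(\sqrt T\log T)$, so Proposition A.1 gives $\overline{\mathsf H}\ge(r/2-o(1))\ln T$. Let $|S_t|$ be the number of spikes at step $t$. Comparing with independent Bernoulli variables of mean $1/(N+1)$ gives
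$$\mathsf H(S_t)\le\mathbb E|S_t|\,\log(N+1)+\log e.$$
Sum this over the last $\lfloor T/3\rfloor$ steps. Some input attains at least the expected number of spikes. $\square$

## E LIMITATION

The results are asymptotic and do not predict detection accuracy at $T=8$. They concern binary-coded inputs and the requirement (3). They do not cover a real input injected at every step, or readouts that may defer the whole answer to the end. The multiplier uses exact arithmetic, long constants and a very large constant factor, so it is not a hardware proposal. Whether TE-LIF networks can avoid the factor $2^{O(\log^*T)}$ remains open.
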